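\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Proposition~\ref{pro:tight}}

\newcommand{\uA}{u^{\mathsf A}}
\newcommand{\uP}{u^{\mathsf P}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Rset}{\mathbb{R}^m_+}

\title{A Short Proof That Optimal Robust Contracts\\
Are Computable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a principal-agent problem, a principal pays for outcomes in order to
influence an action that they cannot see. Bacchiocchi, Gan, Castiglioni,
Marchesi, and Gatti proved that an optimal contract can be found in polynomial
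time even if the agent may play \emph{any} approximate best response. We give a
short, self-contained proof of their theorem. It rests on one observation: an
action that generates at least as much welfare as another, and is worse for the
agent, is better for the principal. For an agent with $n$ actions, the resulting
algorithm solves $n(n+1)/2$ linear programs in place of $n^2(n+1)$, and the
same argument shows that an optimal contract exists.
\end{abstract}

\section{Introduction}

A \emph{hidden-action principal-agent} problem describes the delegation of a
task. The agent chooses an action and bears its cost, while the principal sees
only a random outcome and collects its reward. To influence the choice, the
principal announces a \emph{contract}, which attaches a payment to each outcome.

The classical theory lets the agent optimize exactly. \citet{BGCMG25} instead
allow every action that falls short of the agent's optimum by less than
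$\delta$, and they evaluate a contract at the worst such action for the
principal. Their main theorem states that a best contract under this criterion,
called an \emph{optimal $\delta$-robust} contract, is computable in polynomial
time. In this paper, we give a simpler proof of that theorem, with no additional
assumptions.

\subsection{Results and Techniques}

\paragraph{Computing Robust Contracts}
The principal's problem becomes a \emph{linear program} (LP) once we know a best
response and the set of actions to guard against. The obstacle is that there are
exponentially many sets. We list the actions by increasing welfare, and we let
the principal guard against \emph{every action from the first approximate best
response onward}. This costs nothing. Each action added in this way has at least
the welfare of that first response and leaves less to the agent, so it leaves
more to the principal. Hence, only the $n$ suffixes of the list matter
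(Lemma~\ref{lem:main}), and the theorem follows at once
(Theorem~\ref{thm:main}). The only external tool is an LP solver.

\paragraph{Counting the Programs}
As a complement, which the proof does not use, we show that describing the
principal's worst-case utility can require $n^2/4$ convex pieces
(Proposition~\ref{pro:tight}). Our description has $n(n+1)/2$.

\subsection{Related Works}

\paragraph{Approximate best responses}
The closest work is \citep{BGCMG25}, which contains the only earlier proof of
the theorem that we know. Three ideas used here come from that proof: fixing a
best response, ordering the actions by welfare, and imposing one kind of
constraint on each side of a cut in this order. What we contribute is a
different choice of the cut, with a direct argument that replaces the remaining
steps; Section~\ref{sec:algorithm} gives a comparison. The robustness notion is
the one studied by \citet{GHWX23} in Stackelberg games. They find an optimal
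commitment with exponentially many LPs, indexed by the set of approximate best
responses, a best response, and a worst response, and they show that the problem
is \textsf{NP}-hard. \citet{YZ24} prove hardness in Bayesian persuasion.

\paragraph{Contract design}
With exact best responses, one LP per action suffices, an approach that goes
back to \citet{GH83}. It is also standard that the two players' utilities add up
to the welfare of the chosen action. Both facts can be found in \citep{DRT19}
and in the survey \citep{DFT26}.

\section{Preliminaries}

We recall the model of \citet{BGCMG25}, keeping their notation.

\subsection{Principal-Agent Problems}

There are $n$ actions, identified with $[n]:=\{1,\dots,n\}$, and $m$ outcomes.
Action $a$ has a cost $c_a\in[0,1]$ and induces a probability distribution $F_a$
over the outcomes, whose rewards form a vector $r\in[0,1]^m$.\footnote{The model
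also includes an \emph{opt-out} action, with zero cost and zero expected reward.
Our proof works with or without it.} A contract is a payment vector $p\in\Rset$.
Under contract $p$ and action $a$, the agent and the principal obtain,
respectively,
\[
\uA(p,a):=F_a\cdot p-c_a
\qquad\text{and}\qquad
\uP(p,a):=F_a\cdot(r-p).
\]
The sum of the two is the \emph{welfare} $\nu_a:=F_a\cdot r-c_a$, which does not
depend on $p$. We number the actions so that
$\nu_1\le\nu_2\le\dots\le\nu_n$, breaking ties arbitrarily.

\subsection{Approximate Best Responses and Robustness}

An action $b$ is a \emph{best response} to $p$ if it maximizes $\uA(p,\cdot)$.
For $\delta\in(0,1)$, the set of \emph{$\delta$-best responses} and the
principal's worst-case utility are
\[
A^\delta(p):=\Big\{a\in[n] \;\Big|\; \uA(p,a)>\max_{b\in[n]}\uA(p,b)-\delta\Big\}
\qquad\text{and}\qquad
\Psi(p):=\min_{a\in A^\delta(p)}\uP(p,a).
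\]
An \emph{optimal $\delta$-robust contract} is a maximizer of $\Psi$ over
$\Rset$. The input $(F,r,c,\delta)$ consists of rational numbers written in
binary.

We use the following classical fact \citep{K79}. Given a rational LP whose
objective is bounded above on its feasible set, one can find a maximizer, or
report infeasibility, in time polynomial in the encoding length of the LP.

\section{Computing Robust Contracts}

\subsection{Characterizing the Principal's Utility}

For each pair of actions $k\le b$, let $\LP(k,b)$ be the following program in
the variables $p\in\Rset$ and $v\in\mathbb R$:
\begin{subequations}
\begin{align}
\max\quad & v \notag\\
\text{s.t.}\quad
& \uA(p,a)\le \uA(p,b)-\delta && \forall a<k, \label{eq:low}\\
& \uP(p,a)\ge v && \forall a\ge k. \label{eq:high}
\end{align}
\end{subequations}
In words, the agent is kept away from the actions before $k$, and the principal
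earns at least $v$ from all the others.

\begin{lemma}\label{lem:main}
Let $p\in\Rset$ and $v\in\mathbb R$. Then, $\Psi(p)\ge v$ if and only if $(p,v)$
is feasible for some $\LP(k,b)$.
\end{lemma}

\begin{proof}
Suppose that $(p,v)$ is feasible for $\LP(k,b)$. By~\eqref{eq:low}, no action
$a<k$ lies in $A^\delta(p)$. Thus, \eqref{eq:high} gives $\Psi(p)\ge v$.

Conversely, suppose that $\Psi(p)\ge v$. Let $b$ be a best response to $p$, and
let $k:=\min A^\delta(p)\le b$. Every $a<k$ lies outside $A^\delta(p)$, which is
exactly~\eqref{eq:low}. Every $a\in A^\delta(p)$, including $k$,
satisfies~\eqref{eq:high} because $\Psi(p)\ge v$. Any other $a\ge k$ has
$\uA(p,a)\le\uA(p,b)-\delta<\uA(p,k)$ and $\nu_a\ge\nu_k$, so that
\[
\uP(p,a)=\nu_a-\uA(p,a)>\nu_k-\uA(p,k)=\uP(p,k)\ge v. \qedhere
\]
\end{proof}

\subsection{Deriving the Algorithm}\label{sec:algorithm}

\begin{algorithm}[H]
\caption{Find an optimal $\delta$-robust contract}
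\label{alg:main}
\begin{algorithmic}[1]
\State Sort the actions by non-decreasing welfare
\State Solve $\LP(k,b)$ for all $1\le k\le b\le n$, discarding the infeasible
programs
\State Among the solutions found, let $(p^\star,v^\star)$ be one with the
largest value of $v$
\State \textbf{return} $p^\star$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every instance and every $\delta\in(0,1)$, an optimal $\delta$-robust
contract exists, and Algorithm~\ref{alg:main} finds one in polynomial time.
\end{theorem}

\begin{proof}
There are $n(n+1)/2$ programs, each of polynomial size. Each has its objective
bounded above, since $v\le\uP(p,n)\le1$. By Lemma~\ref{lem:main}, for every
contract $p$, the pair $(p,\Psi(p))$ is feasible for one of them. Hence, the
algorithm finds a pair $(p^\star,v^\star)$ in polynomial time, and
$\Psi(p)\le v^\star$ for every $p$. The other direction of the lemma gives
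$v^\star\le\Psi(p^\star)$.
\end{proof}

\paragraph{Comparison with \citep{BGCMG25}}
The original proof (Section~4 of that paper) starts from an optimal contract,
whose existence is justified by an argument of \citet{GHWX23}. It fixes a best
response $a^\star$ and a worst $\delta$-best response $a^\delta$, and it proves
a reduction to a program with disjunctive constraints. It then determines where
one side of each disjunction implies the other, notes that the boundaries are
parallel hyperplanes, and writes an LP for each of the $n+1$ regions that they
delimit. This cuts the welfare order at the number
$\uA(p,a^\star)+\uP(p,a^\delta)-\delta$, and each LP carries constraints that
confine this number to an interval.\footnote{In the arXiv version of February
2025, Lemma~4.2 and Constraints~(6b)--(6c) assign the two kinds of inequality to
the opposite sides of the cut from ours. This appears to be a misprint, since
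Equations~(4)--(5) there lead to the orientation used here.} Finally, the
candidates are compared by evaluating $\Psi$.

Cutting at the first $\delta$-best response reduces the analysis to the
displayed line in the proof of Lemma~\ref{lem:main}. There is no disjunctive
program, no partition of the contract space, and no separate existence argument.
The algorithm is simpler as well: it does not guess $a^\delta$, it never
evaluates $\Psi$, and the number of LPs drops by a factor of $2n$.

\subsection{Counting the Programs}

Lemma~\ref{lem:main} writes the set
$H:=\{(p,v)\in\Rset\times\mathbb R \mid v\le\Psi(p)\}$ as a union of $n(n+1)/2$
polyhedra. One might hope for a single polyhedron per action, as in the
classical model. The next proposition, proved in the Appendix, rules this out.
It concerns descriptions of $H$, and it is \emph{not} a lower bound on running
time.

\begin{proposition}\label{pro:tight}
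Let $\delta=1/4$. For every even $n\ge2$, there is an instance with $n$ actions
in which $H$ is not a union of fewer than $n^2/4$ convex sets.
\end{proposition}

\appendix
\section*{Appendix}

\begin{restated}
Let $\delta=1/4$. For every even $n\ge2$, there is an instance with $n$ actions
in which $H$ is not a union of fewer than $n^2/4$ convex sets.
\end{restated}

\begin{proof}
Let $n=2N$. Outcome $0$ has reward $0$, outcomes $1,\dots,N$ have reward $1$,
and all costs are zero. For $i\in[N]$, action $b_i$ yields outcome $i$ with
certainty. For $j\in[N]$, action $a_j$ yields a uniformly random outcome in
$[N]$ with probability $R_j:=(j-1)/(2N)<1/2$, and outcome $0$ otherwise. In
particular, $a_1$ is an opt-out action.

For a contract $p$ with $p_0=0$, let $M(p)$ and $\mu(p)$ be the maximum and the
average of $p_1,\dots,p_N$. The agent's largest utility is $M(p)$, and therefore
\[
a_j\in A^\delta(p)\iff M(p)-R_j\,\mu(p)<\delta.
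\]
Set $\alpha_j:=\delta/(1-R_j/N)$, so that $0<\alpha_1<\dots<\alpha_N<1/2$. Let
$p^{i,j}$ be the contract that pays $\alpha_j$ on outcome $i$ and nothing
elsewhere. It suffices to show that no convex subset of $H$ contains two of the
$N^2$ points $(p^{i,j},\Psi(p^{i,j}))\in H$.

Take distinct contracts $p=p^{i,j}$ and $q=p^{i',j'}$, named so that $j'\le j$.
An action $a_h$ lies in $A^\delta(p)$ only if $h>j$, and it gives the principal
$R_h(1-\alpha_j/N)$, which is strictly increasing in $h$. Each of
$b_1,\dots,b_N$ gives the principal at least $1-\alpha_j>1/2>\uP(p,a_j)$. Hence,
\begin{equation}\label{eq:gap}
\Psi(p)>\uP(p,a_j).
\end{equation}
For $t\in(0,1)$, let $p^t:=(1-t)p+tq$ and $s:=(1-t)\alpha_j+t\alpha_{j'}$. Since
$M(p^t)\le s$ and $\mu(p^t)=s/N$,
\[
M(p^t)-R_j\,\mu(p^t)\le s\,(1-R_j/N)\le\alpha_j(1-R_j/N)=\delta.
\]
The first inequality is strict if $i\ne i'$, and the second is strict if $j'<j$.
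Thus, $a_j\in A^\delta(p^t)$. If a convex subset of $H$ contained both
$(p,\Psi(p))$ and $(q,\Psi(q))$, we would have
\[
(1-t)\Psi(p)+t\,\Psi(q)\le\Psi(p^t)\le\uP(p^t,a_j).
\]
Letting $t\to0$ contradicts~\eqref{eq:gap}.
\end{proof}

\end{document}
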